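# The Critical Exponent of the Three-Point Property for Alternating Projections on Semi-Algebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Li proved that a bounded sequence of alternating projections between two closed semi-algebraic sets converges, at a polynomial rate, if one set has a quadratic three-point property and the projection onto the other is locally Lipschitz. We determine how far the exponent 2 in the three-point property can be raised. For every $p>2$ we construct two disjoint compact semi-algebraic sets, in a dimension depending on $p$, whose mutual projections are single-valued and Lipschitz and which both have the three-point property with exponent $p$. From an open dense set of initial points, the iterates accumulate on a closed curve. In a variant they converge, but only at the rate $1/\log k$. Conversely, in $\mathbb R^n$ every exponent $2\le p\le 2+\frac{\log n}{3n}$ still gives polynomial convergence of bounded sequences, provided the three-point and Lipschitz properties hold on semi-algebraic subsets containing the iterates. In this setting the critical exponent is therefore $2+\Theta(\log n/n)$.

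## 1 Introduction

Let $X,Y\subset\mathbb R^n$ be nonempty closed sets, not necessarily convex or intersecting, and consider
$$\operatorname*{minimize}_{x\in X,\ y\in Y}\ g(x,y)=\|x-y\|^2. \tag{1}$$
Starting from $y_0\in Y$, the *alternating projection method* generates
$$x_{k+1}\in P_X(y_k),\qquad y_{k+1}\in P_Y(x_{k+1}), \tag{2}$$
where $P_X,P_Y$ are the nearest-point maps. Any pair with $x\in P_X(y)$ and $y\in P_Y(x)$ is a critical point of (1).

For semi-algebraic sets, Zhu and Li [1] proved convergence of bounded sequences under two hypotheses. The *three-point property* says that replacing $y$ by $\tilde y\in P_Y(\tilde x)$ lowers $g(\tilde x,\cdot)$ by at least $\alpha\|y-\tilde y\|^2$. The *local contraction property* is a local Lipschitz bound for $P_X$. They point out that the classical three-point condition [2], used to prove convergence of the objective values, needs only a positive decrease [1, Remark 2].

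We ask how much decrease is needed for the iterates themselves to converge. Specifically, for which $p>2$ can the square be replaced by $\|y-\tilde y\|^p$?

### 1.1 Previous related work

For intersecting sets, local convergence was proved by Drusvyatskiy, Ioffe and Lewis [3] under transversality, and by Noll and Rondepierre [4] under Hölder regularity and an angle condition. After [1] appeared, Noll [5] extended the approach of [4] to sets with a positive gap. His geometric hypotheses are used to derive a quadratic three-point inequality [5, Lemma 4], from which convergence of one of the two sequences follows.

The proofs in [1, 5] bound the length of the trajectory through a Kurdyka–Łojasiewicz (KL) inequality. With three-point exponent $p$ and KL exponent $\theta$, that argument requires $\theta(p-1)<1$. Since $\theta$ can be arbitrarily close to 1 already in the plane, it yields no exponent $p>2$ that works for all semi-algebraic sets in a given dimension $n\ge2$.

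On the negative side, Bauschke and Noll [6] constructed alternating projections with a continuum of cluster points. Bolte and Pauwels [7] constructed smooth convex functions on which alternating minimization does not converge. These examples are assembled from infinitely many pieces and do not address the semi-algebraic case. We know of no earlier semi-algebraic counterexample under a three-point property of order close to 2.

Our convergence proof uses Lipschitz stratifications, introduced by Mostowski and developed in [8, 9], and an inequality of Young [10]. Lai and Song [11] and Chzhen and Schechtman [12] have applied Lipschitz stratifications to subgradient sequences. The idea of bounding the displacement of a sequence of projections without bounding its length appears, for linear subspaces, in the work of Kirchheim, Kopecká and Müller [13].

### 1.2 Outline and contributions

- In Section 2 we show that no exponent $p>2$ works in all dimensions (Theorem 1). Both convergence and the polynomial rate can fail, in dimension $O(\frac1{p-2}\log\frac1{p-2})$ as $p\downarrow2$. This happens even when both sets have both properties globally. If local contraction is dropped, one fixed dimension contains counterexamples for all $p>2$ (Proposition 1).

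- In Section 3 we show that the dimension in Theorem 1 is optimal up to a constant factor. Suppose both properties hold on semi-algebraic subsets containing the iterates. Then bounded sequences in $\mathbb R^n$ converge at a polynomial rate for $2\le p\le2+\frac{\log n}{3n}$, whatever the KL exponent (Theorem 2 and Corollary 1).

Logarithms are natural. We use standard facts on semi-algebraic sets, namely choice, uniform cell decomposition and Puiseux expansion; see [14, 15].

## 2 Failure of convergence for every exponent above two

**Assumption 1** (of order $p\ge2$). The sets $X,Y$ are closed and semi-algebraic, and the sequence (2) is bounded. There are semi-algebraic sets $\overline X\subset X$ and $\overline Y\subset Y$ with $(x_k,y_k)\in\overline X\times\overline Y$ for all large $k$, and constants $\alpha,\beta,\epsilon>0$, such that:

(i) *Three-point property of order $p$.* For all $\tilde x\in\overline X$, $y\in\overline Y$ and $\tilde y\in P_Y(\tilde x)$,
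$$g(\tilde x,y)-g(\tilde x,\tilde y)\ge\alpha\|y-\tilde y\|^p. \tag{3}$$

(ii) *Local contraction property.* For all $y,\tilde y\in\overline Y$ with $\|y-\tilde y\|\le\epsilon$, all $x\in P_X(y)$ and all $\tilde x\in P_X(\tilde y)$,
$$\|x-\tilde x\|\le\beta\|y-\tilde y\|. \tag{4}$$

**Remark 1.** For $p=2$ this is Assumption 1 of [1], except that we require $\overline X,\overline Y$ to be semi-algebraic, as they are in all the applications there. (The square is missing from the statement in [1], but is used in its proofs and examples.) We may always take $\overline X,\overline Y$ bounded, so the assumption becomes weaker as $p$ increases. It therefore suffices to construct counterexamples for $p\in(2,3]$.

### 2.1 Construction highlight

The example resembles a train of gears. A parameter $t$ decreases to zero and drives circles of radii $t^{r_j}$, coupled so that neighbours have equal rim speeds.

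1. The motion is passed down through smaller and smaller circles to one of radius $t^r$, with $r$ large.
2. At that scale the speed is multiplied by $t^{-3}$. This loses a factor $t^3$ in the growth of the objective, which is only a small power of the radius. An inequality of order $p>2$ can absorb the loss.
3. The motion is passed back up to a circle of radius 1, which turns by about $|dt|/t$ and so makes infinitely many revolutions.

Keeping both (3) and (4) limits the ratio of consecutive exponents $r_j$ in this construction to $1+O(p-2)$. That determines the number of circles.

### 2.2 From alternating minimization to alternating projection

Let $U\subset\mathbb R^{n_1}$ and $V\subset\mathbb R^{n_2}$ be compact semi-algebraic sets. We say that $F:U\times V\to\mathbb R$ has *rank at most $N$* if $F(u,v)=\langle A(u),B(v)\rangle$ for Lipschitz semi-algebraic maps $A,B$ into $\mathbb R^N$. The next lemma uses a norm-equalizing device familiar from inner product search [16].

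**Lemma 1.** *If $F$ has rank at most $N$, there are bi-Lipschitz semi-algebraic embeddings $\Phi$ of $U$ and $\Psi$ of $V$ into $\mathbb R^{N+n_1+n_2+2}$, with disjoint images, such that $\|\Phi(u)-\Psi(v)\|^2-2F(u,v)$ is constant.*

*Proof.* Put
$$\begin{aligned}\Phi(u)&=\Big(A(u),\,u,\,0,\,\sqrt{S-\|A(u)\|^2-\|u\|^2},\,0\Big),\\ \Psi(v)&=\Big(-B(v),\,0,\,v,\,0,\,\sqrt{S-\|B(v)\|^2-\|v\|^2}\Big),\end{aligned}$$
where $S$ is so large that both radicands are at least 1. Both maps are Lipschitz and contain their argument as a block, so they are bi-Lipschitz. The last coordinate separates the images. Finally, $\|\Phi(u)-\Psi(v)\|^2=2S+2F(u,v)$. ∎

Thus alternating projection between $\Phi(U)$ and $\Psi(V)$ is exactly alternating minimization of $F$.

### 2.3 The cost function

Fix $p\in(2,3]$ and let $b=1/\lceil5/(p-2)\rceil$, so that $2(1+b)^2\le p$. Let $J$ be the least integer with $r:=(1+2b)^{J-1}\ge6/b$. Put $K=2J+1$ and fix an integer $\mu\ge r+3$. Define the rational numbers
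$$r_j=r_{2J+1-j}=(1+2b)^{j-1}\quad(1\le j\le J),\qquad r_K=0.$$
With the convention $0^0=1$, let
$$U=V=W:=\big\{(t,\,t^{r_1}e^{\mathrm i\theta_1},\dots,t^{r_K}e^{\mathrm i\theta_K}):\ 0\le t\le\tfrac12,\ \theta\in\mathbb R^K\big\}\subset\mathbb R\times\mathbb C^K .$$
This set is compact and semi-algebraic, and its subset $W_0=\{t=0\}$ is a circle. We also fix a Lipschitz semi-algebraic function $h:W\to[0,1]$, to be chosen later.

Write $(t,\theta)$ for the parameters of $u\in W$ and $(\tau,\varphi)$ for those of $v\in W$. Set
$$s=\sqrt{t\tau},\qquad\delta_j=\varphi_j-\theta_j,\qquad\sigma_0=s(t-\tau),\qquad\sigma_j=s^{r_j}\sin\delta_j\quad(1\le j\le K).$$
On $W_0$ the first $K-1$ angles may be chosen arbitrarily, and the choice does not affect the cost defined below. The couplings between the circles are
$$\begin{aligned}
L_1&=\sigma_0-\sigma_1,\\
L_j&=s^{|r_j-r_{j-1}|/2}(\sigma_{j-1}-\sigma_j)\qquad(2\le j\le2J,\ j\ne J+1),\\
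L_{J+1}&=\sigma_J-t^3\sigma_{J+1},\\
L_K&=h(u)\,s\,\sigma_{K-1}-\sigma_K .
\end{aligned}$$
We call those in the second line *ordinary*.

Define $t_+\in[t/2,t]$ by $t_++t_+^\mu=t$, and put $s_+=\sqrt{tt_+}$. Define angles $\gamma_j=\gamma_j(u)\in[0,\pi/6]$ by
$$\sin\gamma_j=\begin{cases}s_+^{1-r_j}\,t_+^\mu,&1\le j\le J,\\ t^{-3}s_+^{1-r_j}\,t_+^\mu,&J<j<K,\\ h(u)\,t^{-2}\,t_+^{\mu+1},&j=K,\end{cases} \tag{5}$$
with $\gamma_j=0$ when $t=0$. This is possible because $s_+,t\ge t_+$ and $\mu\ge r+3$, so each right-hand side is at most $t_+\le\frac12$.

Let $Tu\in W$ be the point with parameters $(t_+,\theta+\gamma)$. Finally, put
$$E(u,v)=\sum_{j=1}^K\big(L_j^2+Q_j\big),\qquad Q_j=s^{2r_j}(1-\cos\delta_j)\big(1-\cos(\delta_j-\gamma_j)\big),$$
$$F(u,v)=(t-\tau)^2+\frac{2\tau^{\mu+1}}{\mu+1}+E(u,v). \tag{6}$$
For $v=u$, and by (5) also for $v=Tu$, we have
$$\sigma_0=\dots=\sigma_J=t^3\sigma_{J+1},\qquad\sigma_{J+1}=\dots=\sigma_{K-1},\qquad\sigma_K=h(u)s\sigma_{K-1}. \tag{7}$$
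Hence $E(u,u)=E(u,Tu)=0$.

**Lemma 2.** *The map $T$ is Lipschitz, and $F$ has rank at most an absolute constant times $K$.*

*Proof.* Apart from the factor $h$, each expression in (5) has the form $t_+^c(1+t_+^{\mu-1})^{c'}$ with $c,c'$ rational and $c\ge1$. Since $t_+$ is Lipschitz in $t$, the functions $e^{\mathrm i\gamma_j}$ are Lipschitz and semi-algebraic. The map $T$ multiplies the $j$th complex coordinate by $(1+t_+^{\mu-1})^{-r_j}e^{\mathrm i\gamma_j}$, so it is Lipschitz.

Call $(\rho,\nu)\in\mathbb Q\times\mathbb Z^K$ *admissible* if $\rho\in\{0\}\cup[1,\infty)$ and $\rho\ge r_j$ whenever $\nu_j\ne0$. In that case the semi-algebraic function $\chi(u)=t^\rho e^{\mathrm i\nu\cdot\theta}$ is Lipschitz on $W$. Indeed, for $\tau\le t$,
$$|\chi(u)-\chi(v)|\le|t^\rho-\tau^\rho|+\sum_j|\nu_j|\,\tau^{r_j}|e^{\mathrm i\theta_j}-e^{\mathrm i\varphi_j}|,$$
and $\tau^{r_j}|e^{\mathrm i\theta_j}-e^{\mathrm i\varphi_j}|\le|t^{r_j}e^{\mathrm i\theta_j}-\tau^{r_j}e^{\mathrm i\varphi_j}|$.

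We have $s^{2\rho}e^{\mathrm i\nu\cdot\delta}=\overline{\chi(u)}\chi(v)$. It therefore suffices to expand each $L_j^2$ and $Q_j$ into a bounded number of admissible terms of this form, each multiplied by a Lipschitz semi-algebraic function of $u$ and one of $v$.

- For $Q_j$, take $\rho=r_j$.
- For $L_1^2=s^2(t-\tau-\sin\delta_1)^2$, take $\rho=1$.
- For $L_{J+1}^2=s^{2r}(\sin\delta_J-t^3\sin\delta_{J+1})^2$, take $\rho=r$.
- The three terms of $L_K^2=(hs^2\sin\delta_{K-1}-\sin\delta_K)^2$ have $\rho=2,1,0$.
- For an ordinary coupling, let $r'<r''$ be the two exponents and $\delta',\delta''$ the corresponding angles. Then
$$L_j^2=s^{r'+r''}\sin^2\delta'-2s^{2r''}\sin\delta'\sin\delta''+s^{3r''-r'}\sin^2\delta''.$$

All these terms are admissible. The first two terms of (6) have bounded rank as well. ∎

The next lemma is the source of the three-point property. Its constants may depend on $p$ and $\mu$.

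**Lemma 3.** *There is $c>0$ such that for all $u,v\in W$ and $v^\circ\in\{u,Tu\}$, with $\tau^\circ$ the first coordinate of $v^\circ$,*
$$(\tau-\tau^\circ)^2+E(u,v)\ge c\|v-v^\circ\|^p.$$

*Proof.* Denote the left side by $\varepsilon^2$. Since $W$ is bounded, we may assume $\varepsilon\le1$. Put $\eta=\varepsilon^{1/(1+b)^2}$, so that $\varepsilon\le\eta\le\varepsilon^{2/p}$. A superscript $\circ$ marks quantities computed at $(u,v^\circ)$. Let $D_j=|\sigma_j-\sigma_j^\circ|$.

*Step 1: $D_j\le C\eta$ for all $j$.* If $t>0$, then $\tau^\circ\ge t/2$ gives
$$|s-s^\circ|=\frac{\sqrt t\,|\tau-\tau^\circ|}{\sqrt\tau+\sqrt{\tau^\circ}}\le\sqrt2\,\varepsilon .$$
If $t=0$, then $s=s^\circ=0$. Hence $D_0\le C\varepsilon$, and $D_1\le D_0+|L_1|\le C\varepsilon$ by (7).

Consider an ordinary coupling with smaller exponent $r'$. Its weight is $s^{br'}$, and $|\sigma_{j-1}-\sigma_j|\le2s^{r'}$. Therefore
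$$|\sigma_{j-1}-\sigma_j|^{1+b}\le2^b|L_j|\le2^b\varepsilon .$$
By (7),
$$D_j\le D_{j-1}+C\varepsilon^{1/(1+b)}. \tag{8}$$
In particular $D_J\le C\varepsilon^{1/(1+b)}$.

Next, $t^3D_{J+1}\le D_J+\varepsilon$, while $D_{J+1}\le s^r+(s^\circ)^r\le2t^{r/2}\le2t^{3/b}$. Thus
$$D_{J+1}^{1+b}\le2^bt^3D_{J+1}\le C\varepsilon^{1/(1+b)},$$
that is, $D_{J+1}\le C\eta$. Using (8) again gives $D_j\le C\eta$ for all $j<K$. Lastly, $D_K\le\varepsilon+D_{K-1}+|s-s^\circ|\le C\eta$.

*Step 2: from sines to points.* By Step 1,
$$s^{r_j}|\sin\delta_j-\sin\delta_j^\circ|\le D_j+|s^{r_j}-(s^\circ)^{r_j}|\le C\eta .$$
Take $\delta_j\in[-\pi,\pi]$, and recall that $\delta_j^\circ\in\{0,\gamma_j\}\subset[0,\pi/6]$. If $|\delta_j|\le\pi/3$, then, since sine is bi-Lipschitz on that range,
$$s^{r_j}|e^{\mathrm i\delta_j}-e^{\mathrm i\delta_j^\circ}|\le C\eta. \tag{9}$$
If $|\delta_j|>\pi/3$, then $\varepsilon^2\ge Q_j\ge cs^{2r_j}$, and (9) holds again.

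The $j$th complex coordinates of $v$ and $v^\circ$ differ by at most
$$|\tau^{r_j}-(\tau^\circ)^{r_j}|+\min(\tau,\tau^\circ)^{r_j}\,|e^{\mathrm i\delta_j}-e^{\mathrm i\delta_j^\circ}|.$$
As $\min(\tau,\tau^\circ)\le s$, we conclude that $\|v-v^\circ\|\le C\eta\le C\varepsilon^{2/p}$. ∎

### 2.4 Nonconvergence and logarithmic convergence

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. For every $p\in(2,3]$ there are*
$$n\le\frac{C_*}{p-2}\log\frac2{p-2}$$
*and two pairs $(X,Y)$ of disjoint compact semi-algebraic subsets of $\mathbb R^n$ such that:*

*(i) For each pair, $P_X:Y\to X$ and $P_Y:X\to Y$ are single-valued and Lipschitz. Inequality (3) holds with $\overline X=X$ and $\overline Y=Y$, and also with the roles of $X$ and $Y$ exchanged.*

*(ii) For the first pair and every $y_0$ in an open dense subset of $Y$, we have $\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|\to0$, but the cluster sets of $\{x_k\}$ and $\{y_k\}$ are simple closed curves.*

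*(iii) For the second pair and every $y_0$ in an open dense subset of $Y$, the iterates converge to some $(x^\star,y^\star)$, and $\|y_k-y^\star\|=\Theta(1/\log k)$.*

*Proof.* Apply Lemma 1 to (6), and let $X=\Phi(W)$, $Y=\Psi(W)$. By Lemma 2 we can take $n=O(K)=O(b^{-1}\log b^{-1})$, independently of $h$.

*Part (i).* For fixed $v$,
$$F(u,v)-F(v,v)=(t-\tau)^2+E(u,v)\ge c\|u-v\|^p$$
by Lemma 3. For fixed $u$, the sum of the first two terms of (6) has derivative zero at $\tau=t_+$ and second derivative at least 2. Hence
$$F(u,v)-F(u,Tu)\ge(\tau-t_+)^2+E(u,v)\ge c\|v-Tu\|^p.$$
It follows that $P_X(\Psi(v))=\Phi(v)$ and $P_Y(\Phi(u))=\Psi(Tu)$. Since $\Phi,\Psi$ are bi-Lipschitz and $T$ is Lipschitz, this proves (i).

The iterates are therefore $y_k=\Psi(u_k)$ and $x_{k+1}=\Phi(u_k)$, where $u_{k+1}=Tu_k$. Let $t_k$ be the first coordinate of $u_k$, and suppose $t_0>0$. From $t_k=t_{k+1}+t_{k+1}^\mu$ we get $t_k\downarrow0$ and $t_{k+1}^{1-\mu}-t_k^{1-\mu}\to\mu-1$. Hence $t_k^{\mu-1}\sim1/((\mu-1)k)$. By (5), the last angle advances at step $k$ by
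$$\gamma_K(u_k)=(1+o(1))\frac{h(u_k)}{(\mu-1)k}. \tag{10}$$

*Part (ii).* Take $h\equiv1$. The increments (10) are positive, tend to zero, and have infinite sum. All coordinates of $u_k$ except the last tend to zero. Thus $\|u_{k+1}-u_k\|\to0$, and the cluster set of $\{u_k\}$ is the circle $W_0$.

*Part (iii).* Take $h=(1-\cos\theta_K)/2$, and start with $t_0>0$ and $\theta_K=-\psi_0$, where $0<\psi_0<2\pi$. The last angle of $u_k$ is $-\psi_k$, with $\psi_{k+1}=\psi_k-\gamma_K(u_k)$. As long as $\psi_k>0$,
$$\gamma_K(u_k)\le h(u_k)=\sin^2(\psi_k/2)\le\psi_k/2 .$$
So $\psi_k$ is positive and decreasing, and by (10) its limit must be zero. Using (10) once more,
$$\frac1{\psi_{k+1}}-\frac1{\psi_k}\sim\frac1{4(\mu-1)k},\qquad\text{so}\qquad\psi_k\sim\frac{4(\mu-1)}{\log k}.$$
The other coordinates of $u_k$ decay polynomially, and $\Psi$ is bi-Lipschitz. This proves (iii). ∎

For $p=2$, the proof in [1] needs local contraction only to pass from convergence of $\{y_k\}$ to convergence of $\{x_k\}$. For $p>2$ it matters even for $\{y_k\}$: without it, the dimension of a counterexample need not grow.

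**Proposition 1.** *There is $n_0$ such that, for every $p>2$, some compact semi-algebraic sets $X,Y\subset\mathbb R^{n_0}$ satisfy (3) with $\overline X=X$, $\overline Y=Y$, and admit a sequence (2) in which every projection is unique and $\{y_k\}$ does not converge.*

*Proof.* We reuse the notation above with two circles. Take an integer $r\ge2/(p-2)$ and set $\mu=r+2$, $r_1=r$, $r_2=0$. Let $U$ and $V$ consist of the points
$$u=(t,e^{\mathrm i\theta_1},e^{\mathrm i\theta_2}),\qquad v=(\tau,\tau^re^{\mathrm i\varphi_1},e^{\mathrm i\varphi_2}),\qquad t,\tau\in[0,\tfrac12].$$
Put $s=\tau$, $\sigma_j=s^{r_j}\sin\delta_j$ and $\sin\gamma_j=t_+^{\mu-r_j}/t$. Define $F$ by (6) with
$$E=(t-\tau-t\sigma_1)^2+(\sigma_1-\sigma_2)^2+Q_1+Q_2 .$$
Here $E$ is a polynomial of bounded degree in $\tau^r$ and the coordinates of $v$, with coefficients that are Lipschitz and semi-algebraic in $u$. So the rank of $F$ is bounded independently of $p$.

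Let $v^\circ$ have parameters $(t_+,\theta+\gamma)$, so that $E(u,v^\circ)=0$. With $\varepsilon$ and $D_j$ as in Lemma 3,
$$tD_1\le2\varepsilon,\qquad D_1\le\min\{1,2(t+\varepsilon)^r\},\qquad D_2\le D_1+\varepsilon .$$
Hence $(D_1/2)^{1/r}D_1\le(t+\varepsilon)D_1\le3\varepsilon$. Step 2 of Lemma 3 now gives $\|v-v^\circ\|\le C\varepsilon^{r/(r+1)}$ for $\varepsilon\le1$. Since $F(u,v)-F(u,v^\circ)\ge\varepsilon^2$, the sets from Lemma 1 satisfy (3).

For $\tau>0$, the unique minimizer of $F(\cdot,v)$ is given by $t=\tau$ and $\delta_1=\delta_2=0$. Starting from $\tau>0$, the second angle therefore advances by $\gamma_2\sim1/((\mu-1)k)$, and $\{y_k\}$ does not converge. ∎

## 3 Convergence below the critical exponent

We now show that under Assumption 1 the growth of the dimension in Theorem 1 is unavoidable.

**Theorem 2.** *Let Assumption 1 hold with order $p\in[2,3)$. Put $a=\frac{p-2}{3-p}$ and $d=\max(\dim X,\dim Y)$, and suppose that*
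$$a(1+2a)^d<1. \tag{11}$$
*Then $z_k=(x_k,y_k)$ converges to a critical point $z^\star$ of (1), and $\|z_k-z^\star\|=O(k^{-\vartheta})$ for some $\vartheta>0$.*

Let $p_n$ be the supremum of all $p\ge2$ such that, in $\mathbb R^n$, Assumption 1 of order $p$ implies convergence of $\{z_k\}$.

**Corollary 1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$,*
$$2+\frac{\log n}{3n}\le p_n\le2+\frac{C\log n}{n}.$$
*The lower bound holds for every $n$.*

*Proof.* If $0\le p-2\le\frac{\log n}{3n}$, then $3-p\ge\frac56$ and $a\le\frac{2\log n}{5n}$. Hence
$$a(1+2a)^n\le\tfrac25n^{-1/5}\log n\le2/e<1,$$
and Theorem 2 applies. For $p-2=C_*\log n/n$ and $n$ large, the sets of Theorem 1 lie in dimension at most $n$. Append zero coordinates to place them in $\mathbb R^n$. ∎

The proof of Theorem 2 has three parts. We first show that the square roots of the decreases of $g$ are summable. We then derive two estimates along vector fields tangent to the graphs of the projections. Finally, an induction over the dimensions of the strata bounds the displacement of the iterates.

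Below, $c,C>0$ denote constants that may change from line to line. They never depend on the iteration indices or on the scale $R$.

### 3.1 Summability of the square roots of the decreases

Define $e_k\ge0$ by $e_k^2=g(x_{k+1},y_k)-g(x_{k+1},y_{k+1})$. The next lemma uses neither (3) nor (4).

**Lemma 4.** *For any bounded sequence (2) between closed semi-algebraic sets, $\sum_{i\ge k}e_i=O(k^{-\nu})$ for some $\nu>0$.*

*Proof.* The values $g(x_{k+1},y_k)$ decrease to a limit $g_*$. With $s_k=g(x_{k+1},y_k)-g_*$, we have $e_k^2\le s_k-s_{k+1}$. We may assume that all $s_k>0$.

Let $\mathcal E$ be the set of pairs $(x,y)$ with $x\in P_X(y)$ and $y\in Y$ in a fixed closed ball containing $\{y_k\}$. It is compact and semi-algebraic. The values of $g-g_*$ on $\mathcal E$ include all the $s_k$, so they include an interval $(0,\bar s)$.

For $s$ in this interval, choose semi-algebraically a minimizer $(x(s),y(s))$ of
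$$\Delta(x,y)=g(x,y)-\operatorname{dist}^2(x,Y)$$
on $\mathcal E\cap\{g=g_*+s\}$. For small $s$ this bounded curve is smooth and has a Puiseux expansion. Hence $\|y'(s)\|^2+\|y''(s)\|\le Cs^{2\nu-2}$ for some $\nu\in(0,\frac12)$.

Since $x(\cdot)$ is a curve in $X$ and $x(s)\in P_X(y(s))$, we have $\langle x',x-y\rangle=0$. Differentiating $g=g_*+s$ then gives $2\langle y',y-x\rangle=1$. Thus $\phi(h)=g(x(s),y(s-h))$ satisfies
$$\phi'(0)=-1,\qquad\phi''\le Cs^{2\nu-2}\ \text{ on }[0,s/2].$$
Taking $h$ to be a small constant times $s^{2-2\nu}$, we obtain
$$\Delta(x(s),y(s))\ge\phi(0)-\phi(h)\ge cs^{2-2\nu}.$$

By minimality, $e_k^2=\Delta(x_{k+1},y_k)\ge cs_k^{2-2\nu}$ for large $k$. Concavity of $s^\nu$ gives
$$e_k=e_k^2/e_k\le C(s_k-s_{k+1})s_k^{\nu-1}\le C(s_k^\nu-s_{k+1}^\nu).$$
Also $s_k-s_{k+1}\ge cs_k^2$, so $s_k=O(1/k)$. Summing proves the lemma. ∎

From now on Assumption 1 is in force. Put
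$$\varepsilon_k=e_{k-1}+e_k+2^{-k}>0,\qquad\omega(l,m)=\sum_{k=l}^{m-1}\varepsilon_k .$$
We consider only indices so large that $\varepsilon_k\le1$ and that (3) and (4) apply to consecutive iterates. Then
$$\|z_{k+1}-z_k\|\le C_0\,\varepsilon_k^{2/p}. \tag{12}$$

### 3.2 Consequences of Assumption 1 along tangent fields

Take $\overline X,\overline Y$ bounded, and define the compact semi-algebraic sets
$$\Gamma=\operatorname{cl}\{(x,y)\in\overline X\times\overline Y:\ y\in P_Y(x)\},\qquad\Gamma'=\operatorname{cl}\{(x,y):\ y\in\overline Y,\ x\in P_X(y)\}.$$
Then $z_k\in\Gamma$ and $\hat z_k:=(x_{k+1},y_k)\in\Gamma'$. Every $(x,y)\in\Gamma$ satisfies $y\in P_Y(x)$. Adding two instances of (3) and passing to limits gives
$$\langle x-x',y-y'\rangle\ge\alpha\|y-y'\|^p\qquad\text{for }(x,y),(x',y')\in\Gamma. \tag{13}$$
On $\Gamma'$ we have $\|x-x'\|\le\beta\|y-y'\|$ whenever $\|y-y'\|<\epsilon$. In particular, $\Gamma$ is a graph over a subset of $X$, and $\Gamma'$ is a graph over a subset of $Y$. So $Z=\Gamma\cup\Gamma'$ has dimension at most $d$.

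We use the following known result.

**Proposition 2** (Lipschitz stratification; [9, Theorem 2.6] and [8, Proposition 1.5]). *There are closed semi-algebraic sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_d=Z$ and a constant $\Lambda$ such that:*

*(i) Each $Z_j\setminus Z_{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold. Its connected components are called strata, and $\Gamma,\Gamma'$ are unions of strata.*

*(ii) Put $d_j(z)=\min\{1,\operatorname{dist}(z,Z_j)\}$, with $d_j=1$ if $Z_j=\emptyset$. Every unit vector tangent to $Z_j\setminus Z_{j-1}$ at a point $\zeta$ extends to a vector field on $Z$ that is tangent to all strata and has Lipschitz constant at most $\Lambda/d_{j-1}(\zeta)$.*

Part (ii) is the extension property of Lipschitz stratifications, applied to the field on $Z_{j-1}\cup\{\zeta\}$ that vanishes on $Z_{j-1}$ and has the given value at $\zeta$.

By Kirszbraun's theorem these fields extend to $\mathbb R^{2n}$ with the same constant. We call a Lipschitz field on $\mathbb R^{2n}$ *tangent* if it is tangent to all strata.

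The flow of a tangent field preserves each stratum. Indeed, by uniqueness for ODEs, the set of times at which an integral curve lies in a given stratum is open. The union of these sets is closed because $Z$ is closed, and the claim follows from connectedness of $\mathbb R$.

**Lemma 5.** *Fix $\Lambda_1$. There are $c_0,c,C>0$ with the following property. Let $0<R\le1$, and let $v=(\xi,\eta)$ be a tangent field with Lipschitz constant at most $\Lambda_1/R$. If $\frac12\le\|v(z_k)\|\le2$ and $\varepsilon_k^{2/p}\le c_0R$, then*

*(i) $|\langle\eta(z_k),x_{k+1}-x_k\rangle|\le C\varepsilon_k$;*

*(ii) $\langle\xi(z_k),\eta(z_k)\rangle\ge cR^a$.*

*Proof.* Let $z(h)=(x(h),y(h))\in\Gamma$ be the integral curve with $z(0)=z_k$. By Grönwall's inequality, for $|h|\le R$,
$$\|z(h)-z_k\|\le C|h|,\qquad\|z(h)-z_k-hv(z_k)\|\le Ch^2/R. \tag{14}$$

*Part (i).* Since $y_{k+1}\in P_Y(x_{k+1})$,
$$\begin{aligned}0&\le g(x_{k+1},y(h))-g(x_{k+1},y_{k+1})\\&=e_k^2+\big[g(x(h),y(h))-g(x(h),y_k)\big]+2\langle x(h)-x_{k+1},\,y(h)-y_k\rangle .\end{aligned}$$
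The bracket is nonpositive because $y(h)\in P_Y(x(h))$. Hence
$$2\langle x_{k+1}-x_k,\,y(h)-y_k\rangle\le\varepsilon_k^2+Ch^2 .$$
For $c_0\le1$ we have $\varepsilon_k\le R$, and $\|x_{k+1}-x_k\|\le C_0R$ by (12). Taking $h=\pm\varepsilon_k$ and using (14) proves (i).

*Part (ii).* The integral curve through $\hat z_k$ stays in $\Gamma'$, so $\|\xi(\hat z_k)\|\le\beta\|\eta(\hat z_k)\|$. By (12), $\|v(\hat z_k)-v(z_k)\|\le\Lambda_1C_0c_0$. For small $c_0$ this gives $\|\eta(z_k)\|\ge c$.

By (14), $\|y(h)-y_k\|\ge ch$ whenever $h>0$ and $h/R$ is sufficiently small. Substituting in (13), we get
$$h^2\langle\xi(z_k),\eta(z_k)\rangle+Ch^3/R\ge ch^p .$$
Take $h=c'R^{1/(3-p)}\le c'R$, with $c'$ so small that the cubic term is at most half the right side. Then $\langle\xi(z_k),\eta(z_k)\rangle\ge\frac c2h^{p-2}$, which proves (ii). ∎

### 3.3 Two auxiliary lemmas

Part (i) of the next lemma is Young's inequality [10]. We recall its short proof.

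**Lemma 6.** *Let $1\le q<2$, and let $i<k$ range over $[l,m]$.*

*(i) Suppose that matrices $H_k$ satisfy $\|H_k-H_i\|\le A_1\omega(i,k)^{1/q}$ and that $\|x_k-x_i\|\le A_2\omega(i,k)^{1/q}$. Then*
$$\Big\|\sum_{k=l}^{m-1}(H_k-H_l)(x_{k+1}-x_k)\Big\|\le C_qA_1A_2\,\omega(l,m)^{2/q}.$$

*(ii) Let $A,\delta>0$. Suppose that $\|z_k-z_i\|\le A\omega(i,k)^{1/q}$ whenever $k=i+1$ or $A\omega(i,k)^{1/q}\le\delta$. Then*
$$\|z_m-z_l\|\le\delta+2A^q\delta^{1-q}\omega(l,m).$$

*Proof.* *Part (i).* Consider the analogous sum over a partition of $[l,m]$ with $N$ interior points. Some interior point has neighbours $i,k$ with $\omega(i,k)\le2\omega(l,m)/N$. Deleting it changes the sum by at most $A_1A_2(2\omega(l,m)/N)^{2/q}$. Repeat until no interior point remains, at which stage the sum is zero. Since $\sum_NN^{-2/q}<\infty$, the bound follows.

*Part (ii).* Cut $[l,m]$, from the left, into minimal blocks whose $\omega$-weight $w$ satisfies $Aw^{1/q}>\delta$. The remainder has displacement at most $\delta$. Treating the last step of a block separately bounds its displacement by $2Aw^{1/q}\le2A^q\delta^{1-q}w$. Now sum over the blocks. ∎

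The second lemma is a standard quantitative form of Sard's theorem.

**Lemma 7.** *Let $S\subset\mathbb R^{2n}$ be a semi-algebraic $C^1$ submanifold. There is an integer $N_0$ with the following property. Let $B$ be a closed ball of radius $\rho$. Let $\chi$ be an affine function whose differential, restricted to the tangent space of $S$, has norm at most $\sigma$ at every point of $S\cap B$. Then $\chi(S\cap B)$ is a union of at most $N_0$ points and intervals, of total length at most $N_0\sigma\rho$.*

*Proof.* Choose $\gamma(t)\in S\cap B$ with $\chi(\gamma(t))=t$, semi-algebraically in $t\in\chi(S\cap B)$ and in the parameters $(B,\chi)$. The domain of $\gamma$ splits into a uniformly bounded number of points and open intervals on which $\gamma$ is $C^1$ with monotone coordinates. On each such interval $\gamma$ has length at most $4n\rho$, and $1=(\chi\circ\gamma)'\le\sigma\|\gamma'\|$. So the interval has length at most $4n\sigma\rho$. ∎

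### 3.4 Induction over the strata

Let $\mathrm H(j,q)$ be the statement that there is a constant $\widehat C\ge C_0$ such that, for $l<m$,
$$\widehat C\omega(l,m)^{1/q}\le d_j(z_l)\quad\Longrightarrow\quad\|z_m-z_l\|\le\widehat C\omega(l,m)^{1/q}.$$
It controls the iterates while they stay away from $Z_j$. The next lemma extends this control across $Z_j\setminus Z_{j-1}$.

**Lemma 8.** *Suppose $\mathrm H(j,q)$ holds, where $0\le j\le d$ and $1+a\le q<2$. Then there are $M\ge\max(1,C_0)$ and $\kappa\in(0,\frac16]$ with the following property. For $0<R\le1$, put $\lambda=R^a$ and $A=M\lambda^{-(q-1)/q}$. If*
$$d_{j-1}(z_k)\ge R\quad(l\le k<m)\qquad\text{and}\qquad\rho:=A\omega(l,m)^{1/q}\le\kappa\lambda R,$$
*then $\|z_m-z_l\|\le\rho$.*

*Proof.* All constants $c,C,c_1,c_2$ in this proof are independent of $M$ and $\kappa$. We use induction on $m-l$. Since $q\ge1+a\ge p/2$, inequality (12) gives
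$$\|z_{k+1}-z_k\|\le C_0\varepsilon_k^{1/q}, \tag{15}$$
which settles the case $m-l=1$.

Let $m-l\ge2$, and suppose for a contradiction that $\|z_m-z_l\|>\rho$. The induction hypothesis applies to every proper subinterval. Together with (15), it gives
$$\|z_k-z_i\|\le2A\omega(i,k)^{1/q}\le2\rho\qquad(l\le i<k\le m). \tag{16}$$
Since $\rho\le R$ and $q-1\ge a$, we also have
$$\omega:=\omega(l,m)=M^{-q}\lambda^{q-1}\rho^q\le M^{-1}\lambda\rho. \tag{17}$$
Let $B$ be the closed ball of radius $3\rho$ about $z_l$. On $B$ we have $d_{j-1}\ge R/2$, so $Z_j\cap B$ lies in the manifold $S=Z_j\setminus Z_{j-1}$.

*Step 1: the iterates hardly move along $S$.* We construct a linear map $\Pi$ such that, with $\sigma=C(M^{-1}+\kappa)$,
$$\|\Pi\|\le C/\lambda,\qquad\|\Pi(z_k-z_l)\|\le\sigma\rho,\qquad\|(I-\Pi)w\|\le\sigma\|w\| \tag{18}$$
for $l\le k\le m$ and all $w$ tangent to $S$ at points of $S\cap B$. If $j=0$ or $S\cap B=\emptyset$, take $\Pi=0$.

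Otherwise, choose an orthonormal basis of the tangent space at a point of $S\cap B$, and extend it by Proposition 2. The resulting tangent fields form the columns of a $2n\times j$ matrix $V(z)$, with blocks $V_x(z)$ and $V_y(z)$. This matrix is $(C/R)$-Lipschitz.

For small $\kappa$, the singular values of $V(z)$ lie in $[\frac12,2]$ throughout $B$. In particular, its columns span the tangent space at every point of $S\cap B$. Moreover, $\varepsilon_k^{2/p}\le\rho\le\kappa R$ for $l\le k<m$. So Lemma 5 applies at these indices to the field $Vu$, for every unit vector $u\in\mathbb R^j$.

By Lemma 5(ii), the matrix $G=V_y(z_l)^{\mathsf T}V_x(z_l)$ satisfies $u^{\mathsf T}Gu\ge c\lambda\|u\|^2$. Hence $\|G^{-1}\|\le C/\lambda$. Define
$$\Pi(x,y)=V(z_l)\,G^{-1}V_y(z_l)^{\mathsf T}x .$$
Then $\|\Pi\|\le C/\lambda$ and $\Pi V(z_l)=V(z_l)$. For $z\in B$,
$$\|(I-\Pi)V(z)\|=\|(I-\Pi)(V(z)-V(z_l))\|\le\frac{C\rho}{\lambda R}\le C\kappa .$$
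This proves the first and third bounds in (18).

For the second, write
$$V_y(z_l)^{\mathsf T}(x_k-x_l)=\sum_{i=l}^{k-1}V_y(z_i)^{\mathsf T}(x_{i+1}-x_i)-\sum_{i=l}^{k-1}\big(V_y(z_i)-V_y(z_l)\big)^{\mathsf T}(x_{i+1}-x_i).$$
By Lemma 5(i), the first sum has norm at most $C\omega$. By (16) and Lemma 6(i), the second has norm at most $C\rho^2/R$. By (17) and $\rho\le\kappa\lambda R$, the total is at most $C(M^{-1}+\kappa)\lambda\rho$. This proves (18).

By (15), after enlarging the constant in $\sigma$ we may also assume $\|z_{k+1}-z_k\|\le\sigma\rho$ for $l\le k<m$.

*Step 2: a long part of the trajectory avoids $Z_j$.* Take $N_0$ from Lemma 7 and put $c_1=1/(6N_0+6)$. Require $M$ to be so large, and $\kappa$ so small, that $\sigma\le c_1/16$. Define
$$\chi(z)=\Big\langle\frac{z_m-z_l}{\|z_m-z_l\|},\,(I-\Pi)(z-z_l)\Big\rangle .$$
By (18) and Lemma 7, $\chi(Z_j\cap B)$ consists of at most $N_0$ points and intervals, of total length at most $\rho/2$. Its complement in $[0,\rho]$ therefore contains an open interval of length $3c_1\rho$. Let $\mathcal I$ be the closed middle third of that interval.

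The numbers $\chi(z_k)$ start at $0$, end above $(1-\sigma)\rho$, and change by at most $3\sigma\rho$ in each step. So they cross $\mathcal I$. That is, there are $l'<m'$ in $[l,m]$ with $\chi(z_k)\in\mathcal I$ for $l'\le k\le m'$ and $\chi(z_{m'})-\chi(z_{l'})\ge(c_1-6\sigma)\rho$. By (18),
$$\|z_{m'}-z_{l'}\|\ge(c_1-8\sigma)\rho\ge c_1\rho/2. \tag{19}$$

Since $\chi$ is $(C/\lambda)$-Lipschitz, the iterates $z_{l'},\dots,z_{m'}$ are at distance at least $c_1\lambda\rho/C$ from $Z_j\cap B$. By (16), they are at distance at least $\rho$ from $Z_j\setminus B$. Hence, for a constant $c_2\in(0,c_1/4]$,
$$d_j(z_k)\ge\delta:=c_2\lambda\rho\qquad(l'\le k\le m').$$

*Step 3: contradiction.* By $\mathrm H(j,q)$ and (15), Lemma 6(ii) applies on $[l',m']$ with the constant $\widehat C$ and this $\delta$. Using (19) and the equality in (17),
$$\frac{c_1\rho}2\le\frac{c_1\rho}4+2\widehat C^q(c_2\lambda\rho)^{1-q}\omega=\Big(\frac{c_1}4+2\widehat C^qc_2^{1-q}M^{-q}\Big)\rho .$$
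This is false for large $M$. ∎

**Lemma 9.** *If $0\le j\le d$ and $1+a\le q<2$, then $\mathrm H(j,q)$ implies $\mathrm H(j-1,q')$, where $q'-1=(1+2a)(q-1)$.*

*Proof.* Take $M,\kappa$ from Lemma 8. Choose $C'\ge C_0$ with $(C')^{q'}\ge4M^q\kappa^{1-q}$. Put $R=C'\omega(l,m)^{1/q'}$, and suppose $2R\le d_{j-1}(z_l)$. We show by induction on $k\in[l,m]$ that $\|z_k-z_l\|\le R$.

If this holds for all indices before $k$, then $d_{j-1}(z_i)\ge R$ for $l\le i<k$. By Lemma 8 and (15), Lemma 6(ii) applies on $[l,k]$ with $A=M\lambda^{-(q-1)/q}$ and $\delta=\kappa\lambda R$. Since $(\lambda^2R)^{1-q}=R^{1-q'}$, it gives
$$\|z_k-z_l\|\le\kappa\lambda R+2M^q\kappa^{1-q}R^{1-q'}\omega(l,m)\le\frac R6+\frac R2\le R .$$
Thus $\mathrm H(j-1,q')$ holds with the constant $2C'$. ∎

*Proof of Theorem 2.* Put $q_j=1+a(1+2a)^{d-j}$ for $-1\le j\le d$. The statement $\mathrm H(d,q_d)$ holds vacuously, because $d_d(z_l)=0<\omega(l,m)$. By (11), $q_j<2$ for $0\le j\le d$. Applying Lemma 9 for $j=d,\dots,0$ gives $\mathrm H(-1,q_{-1})$.

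Now $d_{-1}\equiv1$, and Lemma 4 gives $\omega(l,m)=O(l^{-\nu})$ uniformly in $m$. Hence, for all large $l$ and all $m>l$,
$$\|z_m-z_l\|\le C\,l^{-\nu/q_{-1}}.$$
So $\{z_k\}$ converges at a polynomial rate. Passing to the limit in (2) gives $x^\star\in P_X(y^\star)$ and $y^\star\in P_Y(x^\star)$, so the limit is a critical point. ∎

## 4 Conclusion

The exponent 2 in the theorem of Zhu and Li is the largest that works in every dimension. For any larger exponent, both convergence and the polynomial rate can fail, even with unique Lipschitz projections and a three-point property for both sets. In a fixed dimension, with the hypotheses imposed on semi-algebraic subsets, the exponent can be raised by an amount of order exactly $\log n/n$. The two bounds match because the same recursion governs both: each additional circle in the example, and each additional stratum dimension in the proof, multiplies an exponent by $1+O(p-2)$.

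We have not determined whether $n(p_n-2)/\log n$ has a limit. We also do not know whether Theorem 2 holds when $\overline X$ and $\overline Y$ are arbitrary subsets.
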